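# Covert Best Arm Identification When the Cover Must Be Learned

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an agent that must find the best arm of a bandit without being noticed, and that does not know the distributions observed by the adversary. A mixture of arms may imitate the null arm, but this mixture has to be estimated from the pulls it is meant to hide. For finite alphabets, we determine the optimal exponent of the confidence level per unit of expected stopping time, over all adaptive policies, as the allowed divergence η vanishes. It is the classical max-min value restricted by a linear equation and a linear matrix inequality. The inequality gives a sharp threshold. On one side, the agent escapes the square-root law with vanishing divergence. On the other, the exponent is of order √η.**

## I. Introduction

In best arm identification, a player samples the arms of a bandit until it can name the one with the largest mean, with error probability at most $\delta$. The optimal expected duration is proportional to $\log(1/\delta)$, and the constant solves a max-min problem over the proportions in which the arms are pulled [1].

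Chang and Bloch [2], [3] added the requirement that an adversary (Willie) be unable to tell whether the player (Alice) is pulling arms at all. In line with the square-root law of covert communication [4]–[6], their policy takes a time of order $\log^2(1/\delta)$. They assume that Alice knows Willie's distributions and that no mixture of them equals the null distribution. The second assumption fails for a Bernoulli bandit whenever the null mean lies between two other means. Alice could then pull an arm in every round without leaving a trace, as is known for channels [5] and Markov decision processes [7]. The first assumption now becomes decisive. Over $n$ rounds, Willie notices an error of order $n^{-1/2}$ in the mixture, and $n^{-1/2}$ is also the accuracy with which Alice can estimate it. We show that the outcome is decided by a comparison of two covariance matrices, and we obtain the exact exponent at vanishing divergence.

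Earlier work does not meet this difficulty. In covert hypothesis testing [3], [8], the unknown parameter has finitely many values. The square-root law for covert control [9] assumes a known kernel, and in universal covertness [10] the encoder sets the observed symbols directly. Exploration under known or unknown linear constraints [11], [12] involves no detector, and deceptive exploration [13] limits the divergence per round rather than in total. We borrow three ideas. Hu, Rosenberger and Zhang [14] showed that an adaptive allocation obeys a Cramér–Rao bound. Feedback that leaves the observed process white appears in Kyle's model of insider trading [15]. Our passage to a Gaussian limit follows the approach of Le Cam and Yang [16].

## II. Notation

We write $\mathcal P_{\mathcal U}$ for the distributions on a finite set $\mathcal U$, $1_x$ for the point mass at $x$, $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of absolute values. Inequalities between vectors are coordinatewise, and $\succeq$ is the semidefinite order. The number of pulls of arm $a$ in rounds $1,\dots,t$ is $T_a(t)$. Their empirical distribution is $\hat\nu_a(t)$, taken to be uniform if $T_a(t)=0$. Logarithms are natural and $\ell\triangleq\log(1/\delta)$. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the model and on the fixed bandit and allocation under discussion.

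## III. Problem Formulation

There are $K\ge2$ effective arms and a null arm $0$. Alice and Willie have finite alphabets $\mathcal X$ and $\mathcal Z$, with $k\triangleq|\mathcal Z|-1\ge1$. A bandit is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of distributions of full support on $\mathcal X$, and $\mathcal E$ is the set of bandits. The reward is a known nonconstant function of Alice's observation.

If $A_t=0$, then $X_t\sim\nu_0$ and $Z_t\sim q_0$ independently, where $\nu_0$ and $q_0$ are known and $q_0$ has full support. If $A_t=a\ne0$, then
$$X_t\sim\nu_a,\qquad Z_t\sim W_a(\cdot\,|X_t;\nu_a).$$
The kernel $W_a(z|x;p)$ is a known, twice continuously differentiable function of $p\in\mathcal P_{\mathcal X}$. Alice does not know $\nu$, so in general she does not know the law $q_a$ of Willie's observation under arm $a$. Willie may know both $\nu$ and the policy.

A policy chooses $A_t$ from Alice's past observations and private randomness. It stops at a time $\tau$, names an arm $\psi$, and pulls the null arm afterwards. We denote by $\Lambda(\delta,\eta)$ the set of policies such that, for all $\nu\in\mathcal E$,
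$$\mathbb P_\nu(\tau<\infty,\ \psi\text{ is not a best arm})\le\delta,\qquad \sup_n D(P_{Z^n}\|q_0^{\otimes n})\le\eta. \tag{1}$$

**Definition 1** (Optimal exponent). *For a bandit $\nu$ with a unique best arm $i^*(\nu)$,*
$$\gamma^*_\nu(\eta)\triangleq\liminf_{\delta\to0}\ \sup_{\Lambda(\delta,\eta)}\frac{\log(1/\delta)}{\mathbb E_\nu[\tau]}.$$

The denominator is $\mathbb E_\nu[\tau]$ rather than its square root, so a positive exponent means that the square-root law fails.

Fix $f:\mathcal Z\to\mathbb R^k$ with mean zero and identity covariance under $q_0$. Then $D(q\|q_0)\le\chi^2(q\|q_0)=|\mathbb E_qf|^2$ for every $q$. Define
$$g_a(x;p)\triangleq\sum_zW_a(z|x;p)f(z),\qquad s_a(p)\triangleq\sum_xp(x)g_a(x;p),$$
$$b_a(x;p)\triangleq\frac{d}{d\epsilon}\sum_{x'}p(x')\,g_a\big(x';p+\epsilon(1_x-p)\big)\Big|_{\epsilon=0}.$$
Thus $g_a$ is the prediction of $f(Z)$ from Alice's observation, and $b_a$ measures its sensitivity to the unknown parameter. We abbreviate $g_a(X;\nu_a)$ and $b_a(X;\nu_a)$, with $X\sim\nu_a$, by $g_a$ and $b_a$. We set $g_0=b_0=0$ and note that $\mathbb Eb_a=0$.

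Let $Q_\nu$ be the $k\times K$ matrix with columns $s_a(\nu_a)$, and let $\mathrm{Alt}(i)$ be the set of bandits in which $i$ is not a best arm. For $w\in[0,\infty)^K$, put
$$C_\nu(w)\triangleq\sum_aw_a\,\mathbb E\big[g_ag_a^\top-b_ab_a^\top\big],\qquad \Phi_\nu(w)\triangleq\inf_{\nu'\in\mathrm{Alt}(i^*(\nu))}\sum_aw_aD(\nu_a\|\nu'_a).$$
The *mimicking* and the *sustainable* allocations are
$$\mathcal M(\nu)\triangleq\{w\in\mathcal P_{[1;K]}:Q_\nu w=0\},\qquad \mathcal S(\nu)\triangleq\{w\in\mathcal M(\nu):C_\nu(w)\succeq0\}.$$
The equation $Q_\nu w=0$ says that $\sum_aw_aq_a=q_0$. With $\max\emptyset=0$, set
$$\overline\gamma_\nu\triangleq\max_{w\in\mathcal M(\nu)}\Phi_\nu(w),\qquad \underline\gamma_\nu\triangleq\max_{w\in\mathcal S(\nu)}\Phi_\nu(w).$$
We call $\nu$ *regular* if its best arm is unique and $q_0$ lies in the interior, within $\mathcal P_{\mathcal Z}$, of the convex hull of $q_1,\dots,q_K$.

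**Theorem 2.** *(a) There are policies in $\Lambda(\delta,\eta_\delta)$, with $\eta_\delta\to0$, such that $\liminf_{\delta\to0}\ell/\mathbb E_\nu[\tau]\ge\underline\gamma_\nu$ simultaneously for all regular $\nu$.*

*(b) If $\nu$ is regular, then $\gamma^*_\nu(\eta)\ge\sqrt\eta/c$ for all small $\eta$.*

*(c) If $\nu$ is regular, then $\lim_{\eta\to\infty}\gamma^*_\nu(\eta)\ge\overline\gamma_\nu$. If also $\underline\gamma_\nu>0$, then $\gamma_\nu^*(\eta)\ge\overline\gamma_\nu$ for some finite $\eta$.*

The converse places no restriction on the policy.

**Theorem 3.** *Let $\nu$ have a unique best arm.*

*(a) $\gamma^*_\nu(\eta)\le\overline\gamma_\nu$ for all $\eta$, and $\lim_{\eta\to0}\gamma^*_\nu(\eta)\le\underline\gamma_\nu$.*

*(b) If $\nu$ is regular and $\mathcal S(\nu)=\emptyset$, then $\gamma^*_\nu(\eta)\le c\sqrt\eta$ and $\gamma^*_\nu(\eta)<\overline\gamma_\nu$ for every finite $\eta$.*

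*(c) If $\mathcal M(\nu)=\emptyset$, every policy in $\Lambda(\delta,\eta)$ has $\mathbb E_\nu[\tau]\ge\ell^2/(c\eta)$ for small $\delta$.*

In particular, every regular bandit satisfies
$$\boxed{\ \lim_{\eta\to0}\gamma^*_\nu(\eta)=\max_{\substack{w\in\mathcal P_{[1;K]}:\ \sum_aw_aq_a=q_0\\ C_\nu(w)\succeq0}}\ \inf_{\nu'\in\mathrm{Alt}(i^*(\nu))}\sum_aw_aD(\nu_a\|\nu'_a).\ }$$

The matrix inequality has the following meaning. If Alice sampled independently from the correct mixture, her arms and observations would contribute a covariance $\sum_aw_a\mathbb E[g_ag_a^\top]$ per round to Willie's statistic $\sum_tf(Z_t)$. Willie expects to see this much fluctuation. Learning the mixture forces on her a covariance of at least $\sum_aw_a\mathbb E[b_ab_a^\top]$. She can cancel the first fluctuation by feedback and let her estimation error take its place, provided that the error is no larger in any direction.

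**Corollary 4.** *Let $\nu$ be regular.*

*(a) If $W_a$ does not depend on $p$, for instance if Willie sees the very rewards that Alice draws, then $\gamma^*_\nu(\eta)=\overline\gamma_\nu$ for all $\eta>0$.*

*(b) If Willie sees an independent draw from $\nu_{A_t}$, then $w\in\mathcal M(\nu)$ is sustainable if and only if $2\sum_aw_as_as_a^\top\succeq I$. For two Bernoulli arms and a null mean $\mu_0$ with $\mu_2<\mu_0<\mu_1$, this reads*
$$(\mu_1-\mu_0)(\mu_0-\mu_2)\ge\tfrac12\,\mu_0(1-\mu_0).$$

*Proof.* In (a), $b_a=0$, so $\mathcal S=\mathcal M$. In (b), $g_a=s_a$ and $b_a=f(X)-s_a$, while $\sum_aw_a\mathbb E_{\nu_a}[ff^\top]=I$ on $\mathcal M$. For two Bernoulli arms, the unique mimicking allocation has $\sum_aw_a(\mu_a-\mu_0)^2=(\mu_1-\mu_0)(\mu_0-\mu_2)$. ∎

For example, take $\mu_0=1/2$ in (b). With means $(0.9,0.1)$, the exponent is the same positive number for every $\eta>0$. With means $(0.8,0.2)$, it is $\Theta(\sqrt\eta)$ as $\eta\to0$.

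The same set governs covert communication over an unknown channel. Let a receiver observe $X^n$ and share an unlimited secret key with Alice, who sees $X_t$ as feedback. Call a rate achievable at $\nu$ if codes of that rate have vanishing average error probability under $\nu$, and divergence vanishing uniformly over $\mathcal E$.

**Corollary 5.** *If $\mathcal S(\nu)=\emptyset$, no positive rate is achievable. If $\nu$ is regular and $\underline\gamma_\nu>0$, the supremum of achievable rates is the maximum of $I(A;X)$ over the input laws $(1-u,uw)$ with $u\in[0,1]$ and $w\in\mathcal S(\nu)$.*

We do not determine $\gamma^*_\nu(\eta)$ at intermediate $\eta$ when $\underline\gamma_\nu<\overline\gamma_\nu$. Theorem 2 does not cover the case in which $q_0$ lies on the boundary of the convex hull.

## IV. Proof of Theorem 2

We begin with three elementary facts.

First, $\Phi_\nu(w)$ is monotone and homogeneous in $w$. It is positive if $w>0$, by Pinsker's inequality. It is zero if some $w_a=0$, since changing $\nu_a$ alone can change the best arm. It is also jointly continuous. Indeed, it is locally an infimum of continuous functions, and $\tilde\nu_a\ge(1-\epsilon)\nu_a$ implies $D(\tilde\nu_a\|\nu_a')\ge(1-\epsilon)D(\nu_a\|\nu'_a)-o_{\epsilon\to0}(1)$ uniformly in $\nu'_a$. Since $\mathcal S$ has a closed graph, $\underline\gamma_\nu$ is upper semicontinuous.

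Second, let $\mathcal H_t$ be the full history of both parties up to round $t$. The chain rule and convexity give
$$D(P_{Z^n}\|q_0^{\otimes n})\le D(P_{Z^t}\|q_0^{\otimes t})+\mathbb E\,D(P_{Z_{t+1}^n|\mathcal H_t}\|q_0^{\otimes(n-t)}). \tag{2}$$
In particular, a round in which the effective arms have conditional probabilities $\pi_t\in[0,1]^K$ adds at most
$$\mathbb E|Q_\nu\pi_t|^2 \tag{3}$$
to the divergence.

Third, let $\hat p_{a,i}$ be the empirical distribution of the first $i$ samples of arm $a$. Doob's inequality for reverse martingales and Hoeffding's inequality give, uniformly in $\nu$ and for fixed $\epsilon>0$,
$$\mathbb E\sup_{i\ge N}|\hat p_{a,i}-\nu_a|^4\le c/N^2,\qquad \mathbb P\Big(\sup_{i\ge N}|\hat p_{a,i}-\nu_a|>\epsilon\Big)\le e^{-\Omega(N)}. \tag{4}$$
We combine (4) with Chernoff's bound on the numbers of pulls, which applies whenever their conditional probabilities have deterministic lower bounds.

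A *schedule* is a rule for pulling arms during a fixed number $n$ of rounds. A positive vector $\omega$ is *attainable at $\nu^*$ with cost $\eta$* if there are schedules and a neighborhood $U$ of $\nu^*$ such that, for all large $n$ and uniformly over $\nu\in U$,
$$D(P_{Z^n}\|q_0^{\otimes n})\le\eta,\qquad \mathbb P_\nu(T_a(n)\ge n\omega_a\text{ for all }a)\ge1-e^{-\Omega(n)}.$$

**Lemma 6.** *Let $\nu^*$ be regular, let $w\in\mathcal M(\nu^*)$ be positive, and let $0<\rho\le1/6$.*

*(a) If $w\in\mathcal S(\nu^*)$ and $u\in(0,1]$, then $(1-3\rho)uw$ is attainable with any cost $\eta>0$.*

*(b) For small $u>0$, the vector $uw/4$ is attainable with cost $cu^2$.*

*(c) If $\omega$ is attainable with cost $\eta$ and $\sigma\in(0,1)$, then $\sigma\omega+(1-\sigma)(1-3\rho)w$ is attainable with cost $\eta+c/(\sigma\min_a\omega_a)$.*

The lemma is proved in Section IV-B. To specify the policy, take finitely many regular bandits $\nu^{(i)}$, vectors $\omega^{(i)}$ attainable there with cost $\eta/2$, and numbers $0<\gamma_i<\Phi_{\nu^{(i)}}(\omega^{(i)})$. Choose $\epsilon_i$ so that the closed ball of radius $4\epsilon_i$ around $\nu^{(i)}$ lies in the corresponding neighborhood $U$. We also require that, on this ball, the best arm is constant and $\Phi_\nu(\omega^{(i)})>\gamma_i$. The policy has three phases.

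1. In each of $\lceil\ell^{3/4}\rceil$ rounds, pull a uniformly chosen effective arm with probability $\ell^{-1/2}$. Then select the first $i$ with $|\hat\nu-\nu^{(i)}|<2\epsilon_i$. If there is none, skip phase 2.
2. Run the $i$th schedule with length $\lceil\ell/\gamma_i\rceil$, feeding it only its own samples.
3. In the $j$th later round, pull a uniformly chosen effective arm with probability $\alpha_0j^{-2/3}$, where $\alpha_0$ is a small constant.

From the end of phase 2 onwards, Alice stops and names $\psi$ as soon as
$$\inf_{\nu'\in\mathrm{Alt}(\psi)}\sum_aT_a(t)D(\hat\nu_a(t)\|\nu'_a)>\beta_t\triangleq\ell+(|\mathcal X|+2)\sum_a\log(T_a(t)+2). \tag{5}$$
This is the likelihood ratio rule of [1]. It is not applied earlier because interrupting a schedule would alter Willie's distribution.

### A. Confidence Analysis

An error implies $\nu\in\mathrm{Alt}(\psi)$, and hence $\sum_aT_a(\tau)D(\hat\nu_a(\tau)\|\nu_a)>\beta_\tau$. For fixed counts $(n_a)$, the method of types shows that $\sum_an_aD(\hat p_{a,n_a}\|\nu_a)$ exceeds the corresponding threshold with probability at most
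$$\delta\prod_a(n_a+1)^{|\mathcal X|}(n_a+2)^{-|\mathcal X|-2}\le\delta\prod_a(n_a+2)^{-2}.$$
The sum over all counts is less than $\delta$.

### B. Divergence Analysis

By (3), phase 1 contributes $O(\ell^{-1/4})$, and phase 3 contributes at most $c\alpha_0^2\sum_jj^{-4/3}\le\eta/4$. Uniformly over $\mathcal E$, the estimate in phase 1 is within $\min_i\epsilon_i$ of $\nu$ except with probability $e^{-\Omega(\ell^{1/4})}$. In that case any selected schedule costs at most $\eta/2$. Otherwise it costs $O(\ell)$, by (3). By (2), the policy belongs to $\Lambda(\delta,\eta)$ for small $\delta$.

We now prove Lemma 6. By regularity, the differences of the columns of $Q_{\nu^*}$ span $\mathbb R^k$. So there is a $K\times k$ matrix $R$ whose columns sum to zero and which satisfies $Q_{\nu^*}R=I$. On a small closed ball $\mathcal B$ around $\nu^*$, define
$$w[\nu']\triangleq w-R(Q_{\nu'}R)^{-1}Q_{\nu'}w.$$
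We choose $\mathcal B$ so that $w[\nu']\ge(1-\rho)w$. An argument outside $\mathcal B$ is first projected onto $\mathcal B$. Then $w[\nu']$ is a probability vector, and $Q_{\nu'}w[\nu']=0$ on $\mathcal B$. Since the $s_a$ are Lipschitz,
$$|Q_\nu w[\nu']|\le c|\nu'-\nu|\qquad\text{for all }\nu\in\mathcal B\text{ and all }\nu'. \tag{6}$$

> **Algorithm 1: Self-Calibrating Schedule**
>
> **Input:** $\alpha\in(0,1]$; integers $J,m$; rates $u_j\in(0,1]$; $k\times k$ matrices $H_j$; independent centered Gaussian vectors $G_0,\dots,G_J$, drawn privately.
>
> **for** $t=1,\dots,n_0\triangleq\lceil\rho Jm\rceil$ **do**
> - With probability $\alpha_t\triangleq\alpha t/n_0$, pull an arm drawn from $w[\hat\nu(t-1)]$. Otherwise pull arm $0$.
>
> Set $w_0:=w[\hat\nu(n_0)]$ and $\theta_1:=G_0$.
>
> **for** each epoch $j=1,\dots,J$ **do**
> - Set $w_j:=w_0+m^{-1/2}R\,\theta_j\,1(|\theta_j|\le m^{1/4})$.
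> - In each of $m$ rounds, independently, pull an arm drawn from $w_j$ with probability $u_j$, and arm $0$ otherwise.
> - Let $N^j_a$ and $\hat\nu^j_a$ be the count and empirical distribution of arm $a$ in this epoch.
> - Set $e_j:=m^{-1/2}\sum_aN^j_a\,s_a(\hat\nu^j_a)+G_j$ and $\theta_{j+1}:=\theta_j-H_je_j$.

Here $w_0,\dots,w_J$ are allocations, while $w_a$ remains a coordinate of $w$. For length $n$, take $m=\lfloor(n-1)/((1+\rho)J)\rfloor$ and pad with null pulls. All other parameters stay fixed as $n\to\infty$. For large $m$ we always have $w_j\ge(1-2\rho)w$. Since $(1-2\rho)/(1+\rho)>1-3\rho$, the requirement on the counts holds for
$$\omega=(1-3\rho)\,\frac{u_1+\dots+u_J}{J}\,w. \tag{7}$$

*The first loop.* Let $\nu\in\mathcal B$ and $\bar\alpha_t\triangleq\sum_{i\le t}\alpha_i\ge\alpha t^2/(2n_0)$. In round $t$, arm $a$ has conditional probability at least $\alpha_tw_a/2$. Chernoff's bound and (4) give $\mathbb E|\hat\nu(t)-\nu|^4\le c(1+\bar\alpha_t)^{-2}$. By (3), (6) and $1+\bar\alpha_{t-1}\ge\bar\alpha_t$, the first loop costs at most
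$$c\sum_{t\le n_0}\alpha_t^2/\bar\alpha_t\le c\alpha.$$
The offset $d_0\triangleq\sqrt m\,Q_\nu w_0$ that it leaves satisfies
$$\mathbb E|d_0|^4\le c\,(\alpha\rho J)^{-2}. \tag{8}$$

*The epochs.* At $\nu^*$, put $C\triangleq C_{\nu^*}(w)$ and $\Gamma\triangleq\sum_aw_a\mathbb E[(g_a+b_a)g_a^\top]$. Expanding the product gives
$$\sum_aw_a\mathbb E[(g_a+b_a)(g_a+b_a)^\top]=\Gamma+\Gamma^\top-C.$$
Let $(\zeta_j,\xi_j)$ be centered Gaussian pairs, independent of each other and of the $G_j$, with
$$\mathrm{Cov}(\zeta_j)=I,\qquad \mathrm{Cov}(\xi_j,\zeta_j)=u_j\Gamma,\qquad \mathrm{Cov}(\xi_j)=u_j(\Gamma+\Gamma^\top-C).$$
For a deterministic $d_0$, consider the linear system with $d_1=d_0+G_0$ and
$$Y_j=u_jd_j+\zeta_j,\qquad e_j=u_jd_j+\xi_j+G_j,\qquad d_{j+1}=d_j-H_je_j. \tag{9}$$
Let $\Delta(d_0)$ be the divergence of the law of $(Y_1,\dots,Y_J)$ from the standard Gaussian law. It is a quadratic function of $d_0$.

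**Lemma 7.** *Let $D_m(\nu,w_0)$ be the divergence from $q_0^{\otimes Jm}$ of Willie's observations during the epochs, started from a deterministic allocation $w_0\ge(1-\rho)w$. For large $m$, $D_m(\nu,w_0)=O(1+|d_0|^2)$ uniformly in $m,\nu,w_0$. If $m\to\infty$, $\nu\to\nu^*$, $w_0\to w$ and $d_0\to\bar d$, then $D_m(\nu,w_0)\to\Delta(\bar d)$.*

The proof is in Appendix A. Now let $w_0$ be produced by the first loop, and let $m\to\infty$ and $\nu\to\nu^*$. Then $w_0\to w$ in probability and $d_0$ is tight. Hence $D_m-\Delta(d_0)\to0$ in probability, and also in mean by (8). By (2),
$$\limsup_{n\to\infty,\ \nu\to\nu^*}D(P_{Z^n}\|q_0^{\otimes n})\le c\alpha+\limsup\mathbb E\Delta(d_0),\qquad \mathbb E|d_0|^2\le\frac{c}{\alpha\rho J}. \tag{10}$$
The vector (7) is therefore attainable with any cost larger than this bound.

*Proof of (a).* Take $u_j=u$, $\kappa=J^{-2/3}$, $\tilde\Gamma=\kappa I+u\Gamma$, and
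$$\mathrm{Cov}(G_0)=\frac{\kappa}{u^2}I,\qquad \mathrm{Cov}(G_j)=uC+\kappa I\ \ (j\ge1),\qquad H_j=\frac\kappa u\,\tilde\Gamma^{-1}.$$
The second matrix is a covariance because $C\succeq0$. The inverse exists because $\tilde\Gamma+\tilde\Gamma^\top=2\kappa I+\mathrm{Cov}(\xi_j)+uC\succ0$.

First let $d_0=0$. We claim that $ud_j\sim\mathcal N(0,\kappa I)$, independently of $Y_1,\dots,Y_{j-1}$. This holds for $j=1$. If it holds for $j$, then
$$\mathrm{Cov}(e_j)=\tilde\Gamma+\tilde\Gamma^\top,\qquad \mathrm{Cov}(e_j,Y_j)=\tilde\Gamma,\qquad \mathrm{Cov}(e_j,ud_j)=\kappa I.$$
Since $ud_{j+1}=ud_j-\kappa\tilde\Gamma^{-1}e_j$, we get $\mathrm{Cov}(ud_{j+1},Y_j)=\kappa I-\kappa I=0$ and
$$\mathrm{Cov}(ud_{j+1})=\kappa I-\kappa^2(\tilde\Gamma^{-1}+\tilde\Gamma^{-\top})+\kappa^2\tilde\Gamma^{-1}(\tilde\Gamma+\tilde\Gamma^\top)\tilde\Gamma^{-\top}=\kappa I.$$
The pair $(d_{j+1},Y_j)$ is independent of the earlier outputs, so the claim follows. The $Y_j$ are thus independent with law $\mathcal N(0,(1+\kappa)I)$.

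A general $d_0$ only shifts the outputs by a vector $\mu$. Data processing from $ud_1$ gives $|\mu|^2/(1+\kappa)\le|d_0|^2/\kappa$. Hence
$$\Delta(d_0)=\frac{|\mu|^2}2+\frac{kJ}2\big(\kappa-\log(1+\kappa)\big)\le\frac{|d_0|^2}\kappa+\frac{kJ\kappa^2}4.$$
The bound (10) is at most $c\alpha+cJ^{-1/3}/(\alpha\rho)$. Choose $\alpha$ small and then $J$ large.

*Proof of (b).* Take all $G_j=0$, $u_j=uj/J$ and $H_j=I/(u_1+\dots+u_j)$. Solving (9) gives
$$Y_1=\frac uJd_0+\zeta_1,\qquad Y_j=\zeta_j-\frac2{j-1}\sum_{i<j}\xi_i\quad(j\ge2).$$
For $i\le j$, the $(j,i)$ block of $\mathrm{Cov}(Y)-I$ has norm at most $cu_i/j\le cu/J$. The Frobenius norm of this matrix is therefore at most $cu$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, for small $u$ we obtain
$$\Delta(d_0)\le u^2|d_0|^2/J^2+cu^2.$$
Choose $\rho=1/6$, $\alpha=u^2$ and $J=\lceil1/u\rceil$. Then (10) is at most $cu^2$, and (7) is at least $uw/4$.

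*Proof of (c).* Run the schedule for $\omega$ during $\lceil\sigma n\rceil$ rounds, and let $\hat\nu$ be the resulting estimate. Draw all remaining arms independently from $w[\hat\nu]\ge(1-\rho)w$. This gives the required counts. By (3), (4) and (6), the added divergence is at most $cn\,\mathbb E|\hat\nu-\nu|^2\le c/(\sigma\min_a\omega_a)$ for large $n$. ∎

### C. Characterization of Exponent

Let $\nu$ be within $\epsilon_i$ of some $\nu^{(i)}$. Except with probability $e^{-\Omega(\ell^{1/4})}$, phase 1 selects an index $i$ with $|\nu-\nu^{(i)}|<3\epsilon_i$, and phase 2 ends with $T_a\ge\ell\omega^{(i)}_a/\gamma_i$ for all $a$ and $|\hat\nu-\nu|<\epsilon_i$. The left side of (5) for the best arm is then at least
$$\frac\ell{\gamma_i}\Phi_{\hat\nu}(\omega^{(i)})\ge(1+\Omega(1))\ell.$$
As $\beta_t=\ell+O(\log\ell)$, Alice stops.

If phase 3 is run for $j$ rounds, the same statistic is $\Omega(j^{1/3})$ except with probability $e^{-\Omega(j^{1/3})}$, by (4). This exceeds the threshold when $j\ge\ell^4$ and $\delta$ is small. The expected duration of phase 3 is thus at most $\ell^4e^{-\Omega(\ell^{1/4})}+o(1)=o(1)$. Uniformly over these $\nu$,
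$$\mathbb E_\nu[\tau]\le\frac{(1+o(1))\,\ell}{\min\{\gamma_i:|\nu-\nu^{(i)}|<3\epsilon_i\}}. \tag{11}$$

With a single base point, (11) shows that $\gamma_\nu^*(\eta)\ge\Phi_\nu(\omega)$ whenever $\omega$ is attainable at $\nu$ with cost $\eta/2$. A regular bandit has a positive mimicking allocation, so Lemma 6(b) proves Theorem 2(b).

For Theorem 2(c), let $w^{\mathcal M}>0$ attain $\overline\gamma_\nu$. Apply Lemma 6(c) with $w=w^{\mathcal M}$ and any attainable $\omega$. Letting $\sigma,\rho\to0$ proves the first claim. If $\underline\gamma_\nu>0$, take a positive $w^{\mathcal S}\in\mathcal S(\nu)$, and fix $\sigma$ so that $w=(w^{\mathcal M}-\sigma w^{\mathcal S})/(1-\sigma)$ is positive. By Lemma 6(a) and (c), $(1-3\rho)w^{\mathcal M}$ is attainable with a cost bounded independently of $\rho$. This proves the second claim.

For Theorem 2(a), exhaust the open set of regular bandits by increasing compact sets $\mathcal K_N$. The set $\{\nu\in\mathcal K_N:\underline\gamma_\nu\ge3/N\}$ is compact by upper semicontinuity. At each of its points $\nu^*$, Lemma 6(a) allows the target $\underline\gamma_{\nu^*}-1/N$ with cost $1/(2N)$. Shrink the radius $\epsilon$ so that also $\underline\gamma_\nu\le\underline\gamma_{\nu^*}+1/N$ within distance $3\epsilon$, and take a finite subcover by the $\epsilon$-balls. By (11), for $\delta$ below some $\delta_N$ the resulting policy lies in $\Lambda(\delta,1/N)$ and satisfies $\ell/\mathbb E_\nu[\tau]\ge\underline\gamma_\nu-3/N$ on all of $\mathcal K_N$. Letting $N$ grow slowly as $\delta\to0$ completes the proof. ∎

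## V. Proof of Theorem 3

Consider any block of $n$ rounds in which Willie's observations have divergence at most $\eta$. Superadditivity of the divergence against a product law and Pinsker's inequality give
$$\Big|\sum_t\mathbb Ef(Z_t)\Big|\le c\sqrt{n\eta}. \tag{12}$$
For a unit vector $v$, put
$$F=v^\top f,\qquad S=n^{-1/2}\sum_tF(Z_t),\qquad S_2=S^2-n^{-1}\sum_tF(Z_t)^2.$$
Under $q_0^{\otimes n}$, both $S$ and $S_2$ are centered and uniformly sub-exponential. Their log-moment generating functions are thus at most $cx^2$ for $|x|\le1/c$. The Donsker–Varadhan inequality gives
$$|\mathbb ES|+|\mathbb ES_2|\le c\sqrt\eta\qquad\text{if }\eta\le1. \tag{13}$$

Let $u_a$ now denote the expected fraction of the block spent on arm $a$. Define
$$U=n^{-1/2}\sum_tv^\top g_{A_t}(X_t;\nu_{A_t}),\qquad V=\sum_au_a\mathbb E(v^\top g_a)^2,\qquad B=\sum_au_a\sigma_a^2,$$
where $\sigma_a^2\triangleq\mathbb E(v^\top b_a)^2$. Then $v^\top C_\nu(u)v=V-B$. Given Alice's entire record, the $Z_t$ are independent, so
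$$\mathbb ES=\mathbb EU,\qquad \mathbb ES_2=\mathbb EU^2-V. \tag{14}$$

**Lemma 8.** *Suppose that $D(P_{Z^n}\|q_0^{\otimes n})\le\eta$ for all bandits, and let $u_a=\mathbb E_\nu[T_a(n)]/n$. Then $|Q_\nu u|\le c\sqrt{\eta/n}$. If $\eta\le1$ and $0<h\le1/c$, then*
$$C_\nu(u)\succeq-c\big(h|u|_1+\sqrt\eta/h\big)I.$$

*Proof.* The first claim is (12). For the second we use a Chapman–Robbins argument [17]. Let
$$\nu'_a(x)=\nu_a(x)\big(1+hn^{-1/2}v^\top b_a(x;\nu_a)\big),$$
and mark quantities under $\nu'$ by a prime. The variable $U$ is still computed with $\nu$. Let $L_t$ be the likelihood ratio of Alice's record after $t$ rounds, and put $\chi^2=\mathbb E(L_n-1)^2$. Orthogonality of martingale increments gives
$$\chi^2=\frac{h^2}n\sum_t\mathbb E[L_{t-1}^2\sigma_{A_t}^2].$$
Since $\mathbb E(L_t-1)^2\le\chi^2$, Minkowski's inequality yields $\chi\le h(\sqrt B+c\chi)$. Hence
$$\chi\le h(1+ch)\sqrt B,\qquad |u'_a-u_a|\le\chi\sqrt{u_a}\le ch|u|_1, \tag{15}$$
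where the second bound follows from Cauchy–Schwarz. By the definition of $b_a$,
$$\sum_x\nu_a'(x)\,v^\top\big(g_a(x;\nu'_a)-g_a(x;\nu_a)\big)=hn^{-1/2}\sigma_a^2+O(h^2/n).$$
With (15), this gives $\mathbb E'S=\mathbb E'U+hB+O(h^2|u|_1)$. Apply (13) under both bandits, together with (14):
$$hB-ch^2|u|_1-c\sqrt\eta\le\mathbb EU-\mathbb E'U\le\chi\sqrt{\mathbb EU^2}\le h(1+ch)\frac{B+V+c\sqrt\eta}2.$$
Since $B,V\le c|u|_1$, we obtain $B-V\le c(h|u|_1+\sqrt\eta/h)$ for every $v$. ∎

Take a policy in $\Lambda(\delta,\eta)$ with $T\triangleq\mathbb E_\nu[\tau]<\infty$. Fix $\epsilon\in(0,1/2]$, and set $n=\lceil T/\epsilon\rceil$ and $N_a=\mathbb E_\nu[T_a(n)]$, so that $|N|_1\le T$. The event $\{\tau\le n,\psi=i^*(\nu)\}$ has probability at least $1-\epsilon-\delta$ under $\nu$, and at most $\delta$ under every alternative. The usual change of measure [1] gives
$$\Phi_\nu(N)\ge(1-\epsilon-\delta)\ell-\log2. \tag{16}$$

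If $\mathcal M(\nu)=\emptyset$, then $|N|_1\le c|Q_\nu N|\le c\sqrt{n\eta}$. Together with (16) for $\epsilon=1/2$, this proves (c).

Next take a sequence of policies with $\delta\to0$ and $\ell/T\to\gamma^*_\nu(\eta)$, which we may assume positive. By (16) and Lemma 8, every limit point $\omega$ of $N/T$ satisfies
$$|\omega|_1\le1,\qquad Q_\nu\omega=0,\qquad \Phi_\nu(\omega)\ge(1-\epsilon)\gamma^*_\nu(\eta), \tag{17}$$
and, if $\eta\le1$,
$$C_\nu(\omega)\succeq-c\big(h|\omega|_1+\sqrt\eta/(\epsilon h)\big)I. \tag{18}$$
Letting $\epsilon\to0$ in (17) gives $\gamma^*_\nu(\eta)\le\overline\gamma_\nu$. Now keep $\epsilon$ fixed and let $\eta\to0$ with $h=\eta^{1/4}$. Every limit point of $\omega$ is zero or a multiple, at most one, of a sustainable allocation. Letting $\epsilon\to0$ proves (a).

Under the hypothesis of (b), compactness gives $\kappa_0>0$ such that the smallest eigenvalue of $C_\nu(w)$ is at most $-\kappa_0$ on $\mathcal M(\nu)$. For $\epsilon=1/2$ and a small fixed $h$, (18) forces $|\omega|_1\le c\sqrt\eta$. By (17), $\gamma^*_\nu(\eta)\le c\sqrt\eta$ for $\eta\le1$, and hence for all $\eta$.

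It remains to exclude $\gamma^*_\nu(\eta)=\overline\gamma_\nu$. We show that such a policy would pay a fixed divergence at each of arbitrarily many time scales.

Under this equality, (17) gives $|\omega|_1\ge1-\epsilon$ for every $\epsilon$. The expected number of null pulls before $\tau$ is therefore $o(\ell)$. Redefine $n=\lfloor c_1\ell\rfloor$ with $c_1$ small. The likelihood ratio of $n$ rounds against a fixed alternative is at most $e^{cn}$, so $\mathbb P_\nu(\tau\le n)\le\delta+e^{cn}\delta\to0$. The fraction of null pulls in the first $n$ rounds thus tends to zero in probability. The same holds uniformly over bandits within $O(n^{-1/2})$ of $\nu$, because their likelihood ratios have bounded second moments.

Fix an integer $M$. Draw $\nu'$ from a prior with density proportional to $\varphi(\sqrt n(\nu'-\nu)/H)^2$, where $\varphi$ is smooth and compactly supported and $H$ is a constant. Write $\bar{\mathbb E}$ for expectation under the resulting mixture. Put $t_i=\lfloor\rho^{M-i}n\rfloor$ with $\rho$ small. By convexity and superadditivity, the divergences of the mixture on the $M$ blocks $(t_{i-1},t_i]$ sum to at most $\eta$.

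Consider one block, of length $m$. By (12), its expected allocation converges along a subsequence to some $w\in\mathcal M(\nu)$. Choose $v$ so that $B-V\ge\kappa_0$, with $B$ and $V$ evaluated at $(\nu,w)$. Define $U$ on this block using the random bandit $\nu'$.

Let $\partial$ denote differentiation in $\nu'$ along the fixed direction $(\nu_a(x)\,v^\top b_a(x;\nu_a))_{a,x}$. Let $p$ be the joint density of $\nu'$ and Alice's record up to $t_i$. Integration by parts, as in the van Trees inequality [18], gives
$$-\bar{\mathbb E}[U\,\partial\log p]=\bar{\mathbb E}[\partial U]=\sqrt m\,(B+o(1)).$$
The score is the sum of the score of the prior and of one martingale difference per round, so
$$\bar{\mathbb E}(\partial\log p)^2\le cn/H^2+ct_{i-1}+m(B+o(1))\le m(B+\kappa_0/2+o(1)),$$
provided that $\rho$ is small and then $H$ is large. By Cauchy–Schwarz,
$$\bar{\mathbb E}U^2\ge\frac{B^2}{B+\kappa_0/2}-o(1)\ge B-\frac{\kappa_0}2-o(1).$$
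Averaging (14) over the prior gives $\bar{\mathbb E}S_2\ge\kappa_0/2-o(1)$. By (13), the block has divergence at least some $c_2>0$ that does not depend on $M$. Hence $Mc_2\le\eta$ for every $M$, a contradiction. ∎

## Appendix A: Proof of Lemma 7

In this appendix, implied constants may depend on all the fixed parameters of Algorithm 1.

*Moments.* Since $s_a$ is Lipschitz,
$$|e_j|\le|G_j|+m^{-1/2}\Big|\sum_aN_a^js_a(\nu_a)\Big|+cm^{-1/2}\sum_a\big|N^j_a(\hat\nu^j_a-\nu_a)\big|.$$
Given the past, the vector in the second term has mean $u_j\sqrt mQ_\nu w_j$, of norm at most $|d_0|+c|\theta_j|$. Its fluctuation, and the vectors in the third term, are normalized sums of $m$ conditionally independent, bounded, centered vectors. Induction on $j$ gives
$$\mathbb E|\theta_j|^4=O(1+|d_0|^4). \tag{19}$$
By (3), $D_m\le\sum_jm\,\mathbb E|Q_\nu w_j|^2=O(1+|d_0|^2)$. This is the first claim.

*The full likelihood ratio.* Along the given sequence, let $w^\circ=w_0-R(Q_\nu R)^{-1}Q_\nu w_0$. Then $Q_\nu w^\circ=0$, $w^\circ\to w$ and $\sqrt m(w_0-w^\circ)\to R\bar d$. Let $\mathbb P^\circ$ be the law obtained by sampling from $w^\circ$ in place of each $w_j$, with the same rates $u_j$ and the same law for $G=(G_j)$. Under $\mathbb P^\circ$, Willie's sequence $\mathbf Z$ is i.i.d. with law $q_0$. The true law has density
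$$L=\prod_{j}\prod_{a\ge1}\big(w_j(a)/w^\circ(a)\big)^{N^j_a}.$$

For a function $\phi$ of $(A,X,Z)$, let $S_j(\phi)$ be its sum over epoch $j$, centered under $\mathbb P^\circ$ and divided by $\sqrt m$. Let $\mathbf S$ collect these sums for all indicator functions. By the central limit theorem, $\mathbf S$ converges in law under $\mathbb P^\circ$ to a Gaussian vector $\bar{\mathbf S}$ with independent epochs.

Taylor's formula gives
$$s_a(p)=\sum_xp(x)\big(g_a(x;\nu_a)+b_a(x;\nu_a)\big)+O(|p-\nu_a|^2).$$
Since $Q_\nu w^\circ=0$, it follows that $e_j=S_j(g+b)+G_j+o_{\mathbb P^\circ}(1)$, where $g$ and $b$ may be evaluated at $\nu^*$. The $\theta_j$ are therefore tight, and the truncation is inactive with probability tending to one. Thus $\sqrt m(w_j-w^\circ)=Rd_j+o_{\mathbb P^\circ}(1)$, where
$$d_j=\bar d+G_0-\sum_{1\le i<j}H_i\big(S_i(g+b)+G_i\big).$$
Let $\varsigma=R^\top1_A/w_A$ if $A\ne0$, and $\varsigma=0$ otherwise. Let $\Sigma_j$ be its limiting covariance in epoch $j$. Expanding the logarithm yields $L=\mathcal L(\mathbf S,G)+o_{\mathbb P^\circ}(1)$, with
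$$\mathcal L(\mathbf S,G)=\exp\sum_j\Big(d_j^\top S_j(\varsigma)-\tfrac12d_j^\top\Sigma_jd_j\Big).$$

The vector $d_j$ depends only on $G$ and on earlier epochs, so $\mathbb E\mathcal L(\bar{\mathbf S},G)=1$. Tilting by $\mathcal L$ leaves the law of $G$ and the conditional covariances unchanged. It gives $\bar S_j(\phi)$ the conditional mean $\mathrm{Cov}(\phi,\varsigma)d_j$. For both $\phi=f(Z)$ and $\phi=g+b$, this covariance is $u_jQ_{\nu^*}R=u_jI$. Under the tilted law, $\bar Y_j\triangleq\bar S_j(f)$ therefore follows system (9) with offset $\bar d$. Its density with respect to the standard Gaussian law is
$$\bar{\mathcal L}(y)=\mathbb E[\mathcal L(\bar{\mathbf S},G)\mid\bar{\mathbf Y}=y].$$

*Willie's likelihood ratio.* This ratio is $L^Z=\mathbb E^\circ[L|\mathbf Z]$. Write $Y_j=S_j(f)$ and decompose
$$S_j(\phi)=S_j(\mathbb E^\circ[\phi|Z])+S_j(\phi-\mathbb E^\circ[\phi|Z]).$$
The coordinates of $f$ form a basis of the centered functions of $Z$, so the first term is linear in $Y_j$, with convergent coefficients. Given $\mathbf Z$, the second terms are normalized sums of independent, bounded, centered variables, and their covariances converge in probability. By the conditional central limit theorem, every continuous compactly supported function $\varphi$ satisfies
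$$\mathbb E^\circ[\varphi(\mathbf S,G)|\mathbf Z]-\bar\varphi(\mathbf Y)\to0\quad\text{in probability},$$
where $\bar\varphi(y)=\mathbb E[\varphi(\bar{\mathbf S},G)|\bar{\mathbf Y}=y]$ is bounded and continuous.

Choose such a function with $0\le\varphi\le\mathcal L$ and $\mathbb E\varphi(\bar{\mathbf S},G)\ge1-\epsilon$. Since $\mathbb E^\circ L=1$ and $\mathbb E^\circ(\varphi-L)^+\to0$, we have $\limsup\mathbb E^\circ|L-\varphi|\le\epsilon$. Consequently
$$\limsup\mathbb E^\circ|L^Z-\bar\varphi(\mathbf Y)|\le\epsilon,\qquad \mathbb E|\bar{\mathcal L}(\bar{\mathbf Y})-\bar\varphi(\bar{\mathbf Y})|\le\epsilon.$$
As $\epsilon$ is arbitrary, $L^Z$ converges in law to $\bar{\mathcal L}(\bar{\mathbf Y})$.

*Uniform integrability.* Put $h_j=\sqrt m|w_j-w^\circ|=O(1+|\theta_j|)$. Under the true law, epoch $j$ contributes $m$ conditionally independent terms to $\log L$. Each is $O(h_j/\sqrt m)$ and has conditional mean $O(h_j^2/m)$. By (19), $\mathbb E(\log L)^2=O(1)$. The function $x(\log^+x)^2$ is convex, so
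$$\mathbb E^\circ[L^Z(\log^+L^Z)^2]\le\mathbb E(\log L)^2=O(1).$$
Hence $L^Z\log L^Z$ is uniformly integrable, and $D_m=\mathbb E^\circ[L^Z\log L^Z]\to\Delta(\bar d)$. ∎

## Appendix B: Proof of Corollary 5

A code is a schedule whose private randomness includes the message and the key. By Fano's inequality and concavity, its rate is at most $I(A;X)+o(1)$ for the time-averaged input law. By Lemma 8 with $h=\eta^{1/4}$, every limit point of this law is either $1_0$ or of the form $(1-u,uw)$ with $w\in\mathcal S(\nu)$. This proves both upper bounds.

For achievability, we may assume $u>0$ and $w>0$, because $\mathcal S(\nu)$ is convex and contains a positive vector. Run phase 1 with $\ell=n$ and the single base point $\nu$, and stay idle if it is not selected. Otherwise run the schedule of Lemma 6(a) in the remaining rounds, taking all randomness from the key.

In epoch $j$, the key supplies a fresh codebook with i.i.d. entries of law $(1-u,uw_j)$. Alice sends the word indexed by the $j$th part of the message. The law of the arms is unchanged, so the divergence analysis of Section IV-B applies. A receiver who has decoded the earlier epochs can compute $w_j$, and hence the codebook. Since $w_j\ge(1-2\rho)w$, the random coding theorem gives vanishing error in each of the $J$ epochs at any rate below $I(A;X)-o_{\rho\to0}(1)$. Letting $\rho$ and $\eta$ tend to zero slowly with $n$ completes the proof. ∎
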